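\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,a4wide,times}

\def\eps{\varepsilon}
\def\diam{\mathrm{diam}}
\def\supp{\mathrm{supp}}
\def\OPT{\mathrm{OPT}}
\def\ALG{\mathrm{ALG}}
\def\Det{\mathrm{Det}}
\def\Rand{\mathrm{Rand}}
\def\Visit{\mathrm{Visit}}
\def\Sc{\mathbb{S}}
\def\E{\mathbb{E}}
\def\reals{\mathbb{R}}
\def\R{\mathcal{R}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}

\title{The Randomized Competitive Ratio of\\ Online Sum-Radii Clustering in Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Online Sum-Radii Clustering asks us to cover a sequence of points by balls, where each ball is bought irrevocably for a fixed charge plus its radius. Fotakis and Koutris asked for its randomized competitive ratio, both in general and in particular spaces such as the plane. We determine this ratio, within an absolute constant factor, for \emph{every} metric space $M$ and every number $n$ of demands. It is $\Theta(\log 2H_n)$, where $H_n$ is a geometric parameter of $M$ that we call its terrace height. For finite $M$, an asymptotically optimal algorithm and a constant-factor estimate of its ratio can be computed in polynomial time. The worst case over all spaces is $\Theta(\log\log n)$, and the plane attains it.

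We also prove that in every metric space the deterministic ratio is at least quadratic and at most exponential in the randomized ratio. Both extremes occur for subsets of the plane. Finally, a doubling space has a bounded ratio if and only if each of its balls of radius $r\ge1$ is covered by $O(r)$ unit balls. All results extend to clusters priced by the $p$-th power of their radius, in which case the transition from a constant to a logarithmic deterministic ratio occurs at Assouad dimension $p$.
\end{abstract}

\section{Introduction}

In Online Sum-Radii Clustering, demand points of a metric space $M$ are revealed one at a time. Each demand must be covered at once by a ball, or \emph{cluster}. A cluster of radius $r$ costs $f+r$, and it can never be moved, resized or closed. The problem models, for instance, the installation of base stations for users who appear over time.

The difficulty of the problem depends strongly on $M$. On the line there is a constant-competitive algorithm, whereas in the plane every deterministic algorithm loses a factor of $\Omega(\log n)$. A uniform metric is easy again, although its dimension is unbounded. A worst-case bound over all spaces explains none of this. In this work we ask which property of a space makes it hard, and how well one can do in a given space.

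\subsection{Previous Work}

Charikar and Panigrahy \cite{CP} gave a constant-factor approximation for the offline problem. Csirik, Epstein, Imreh and Levin \cite{CEIL} studied the online problem on the line, with diameters in place of radii, and obtained tight constant ratios. Div\'eki and Imreh \cite{DI} obtained a constant ratio in two dimensions when a cluster is priced by its area.

Our starting point is the paper of Fotakis and Koutris \cite{FK}. They showed that the worst-case deterministic ratio is $\Theta(\log n)$, with a lower bound that holds in hierarchically well-separated trees (HSTs) and in the plane. For randomized algorithms they proved an upper bound of $O(\log n)$. They also derived a lower bound of $\Omega(\log\log n)$, for HSTs of growing degree, from Meyerson's Parking Permit problem \cite{Mey}, and gave an $O(\log\log n)$-competitive fractional algorithm. They left open whether fractional solutions can be rounded online at constant loss, and what the randomized ratio is in general metrics, in the plane and in HSTs.

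Coester, Tudose and Turoczy \cite{CTT} note that sum-radii clustering in ultrametrics is a case of laminar set cover. For that problem, online rounding gives a ratio logarithmic in the maximum number of sets containing an element. This settles the worst case over HSTs. We are not aware of an earlier $o(\log n)$ bound for general metrics, or of a characterization of the ratio of an individual space, even among trees.

\subsection{Contribution}

We allow a cluster of radius $r$ to cost $f+r^p$, for any fixed $p\ge1$. Let $\Det_n(M)$ and $\Rand_n(M)$ be the best deterministic and randomized ratios in $M$ for at most $n$ demands. Our main result (Theorem~\ref{thm:main}) is that, for every $M$ and $n$,
\[
 \Rand_n(M)=\Theta(\log 2H_n),
\]
with constants that depend only on $p$. The \emph{terrace height} $H_n$ is defined in Section~\ref{sec:prelim}. The model terrace consists of a line and of parallel lines at geometrically growing distances from it. Informally, $H_n$ is the number of such tiers that $M$ can accommodate.

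The proof rests on a structure theorem (Section~\ref{sec:menus}). Each point of $M$ can be given, in advance, a menu of $O(H_n^2)$ radii, so that restricting every demand to its menu increases the optimum by only a constant factor. Section~\ref{sec:lower} shows that a terrace of height $h$ forces a randomized ratio of $\Omega(\log h)$ and a deterministic ratio of $\Omega(\log^2h)$. Sections~\ref{sec:det} and~\ref{sec:rand} show that menus of length $N$ give ratios $O(N)$ and $O(\log 2N)$. The latter bound uses a constant-loss online rounding procedure, which answers the rounding question of \cite{FK}. Together, these bounds give
\[
 \Omega\big(\Rand_n(M)^2\big)\ \le\ \Det_n(M)\ \le\ 2^{O(\Rand_n(M))}
\]
in every metric space. Thus randomization helps in every space with an unbounded ratio, but it never makes that ratio bounded.

Section~\ref{sec:doubling} treats doubling spaces. Let $\Lambda_n$ be the largest factor by which the unit packing number of a ball of radius $r\le n^{1/p}$ exceeds $r^p$. We show that $\Det_n(M)$ lies between $\Omega(\log2\Lambda_n)$ and $O(\log^22\Lambda_n)$. The line, the plane and the area-priced plane thereby become instances of one threshold, at dimension $p$. We obtain the following examples.
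\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Space & $\Det_n$ & $\Rand_n$\\
\hline
$\reals^d$ with $d\le p$ & $\Theta(1)$ & $\Theta(1)$\\
$\reals\times\{1,2,4,8,\dots\}$ with $p=1$ & $\Theta((\log\log n)^2)$ & $\Theta(\log\log n)$\\
$\reals^d$ with $d>p$ & $\Theta(\log n)$ & $\Theta(\log\log n)$\\
\hline
\end{tabular}
\end{center}
The second space has packing numbers only a logarithmic factor above those of the line. Yet for randomized algorithms it is as hard as any metric space.

\subsection{Other Related Work}

Kleinberg, Slivkins and Upfal \cite{KSU} pursue optimality in each individual metric space for Lipschitz bandits. Naor, Umboh and Williamson \cite{NUW} obtain a fractional $O(\log\log n)$ ratio for path augmentation by first reducing the number of sets that contain an element. Our menus serve the same purpose, and the new point is that their length is matched by a lower bound in the same space. Primal-dual algorithms for Parking Permit are studied in \cite{CT}.

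Our deterministic and fractional algorithms adapt those of \cite{FK} to menus, and the fractional one goes back to Alon et al.~\cite{AAABN}. The lower bound of Section~\ref{sec:doubling} averages the optimum over levels, as in \cite{FK}, and applies this to a merging scheme in the style of Bentley and Saxe \cite{BS}. From analysis we borrow Frostman measures and Vitali's covering argument \cite{Mat}, and nested cubes in metric spaces \cite{Chr}. The randomized lower bound is inspired by the use of critical percolation in constructions of Kakeya sets \cite{BK}. We prove all the versions that we need.

\section{Notation, Problem Definition, and Preliminaries}\label{sec:prelim}

Let $(M,d)$ be a nonempty metric space, finite or infinite, and let $B(x,r)$ denote a closed ball. Measures are nonnegative and finitely supported, and logarithms are binary. We write $X\lesssim Y$ for $X=O(Y)$. Hidden constants depend only on $p$, except in Section~\ref{sec:doubling}. We make no attempt to optimize them.

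\smallskip\noindent{\bf The Problem.}
By rescaling distances we take $f=1$, so a cluster $B(x,r)$ costs $1+r^p$. The algorithm knows $M$. It may open any clusters when a demand arrives, and must then have covered that demand. Postponing each cluster until it is needed gives an algorithm of no greater cost that opens one cluster per uncovered demand. As in \cite{FK}, competitive ratios have no additive term. Randomized algorithms face an oblivious adversary. We write $\ALG$ for the cost of an algorithm and $\OPT$ for the offline optimum.

\smallskip\noindent{\bf Scales and Sparse Sets.}
Let $b=200$ and $\Sc=\{1,b,b^2,\dots\}$. The elements of $\Sc$ are \emph{scales}. Many objects below carry a scale $r$, and the \emph{size} of such an object is $r^p$. A measure $\mu$ is \emph{sparse} if $\mu(B(x,r))\le r^p$ for all $x\in M$ and $r\in\Sc$. A finite set is sparse if its counting measure is. Every bounded set has a maximal sparse subset.

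A family of balls with finitely many distinct radii has a \emph{Vitali subfamily}. This consists of pairwise disjoint balls such that each ball of the family meets a chosen ball of at least its own radius. It is obtained greedily, in order of decreasing radius.

\begin{proposition}\label{prop:sparse}
Let $Y$ be a maximal sparse subset of a bounded set $E$. Then $E$ is covered by finitely many sets $E_i$, with scales $t_i$, such that $\diam(E_i)\le t_i/2$ and $\sum_it_i^p\le2b^p|Y|$.
\end{proposition}
\begin{proof}
Each $x\in E$ lies in a ball of some radius $r\in\Sc$ that contains at least $\lfloor r^p\rfloor\ge r^p/2$ points of $Y$. For $x\in Y$ take $B(x,1)$, and for $x\notin Y$ use maximality. A Vitali subfamily of these balls has $\sum r^p\le2|Y|$. After tripling their radii, the chosen balls cover $E$, and each has diameter at most $6r\le br/2$.
\qed\end{proof}

\noindent{\bf Terraces.}
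Fix $\delta=b^{-8p}$.

\begin{definition}
A \emph{terrace} consists of a sparse measure $\mu$, the \emph{base}, and measures $\nu_s$ for $s\in\Sc$, the \emph{tiers}, such that
\begin{equation}\label{eq:tier}
 \sum_{s\ge r}\nu_s(B(x,r))\le r^p\qquad\text{for all }x\in M,\ r\in\Sc .
\end{equation}
A point $x$ \emph{sees} tier $s$ if both $\mu(B(x,s))$ and $\nu_s(B(x,s))$ are at least $\delta s^p$. The \emph{terrace height} $H_n$ is the largest $h$ such that, in some terrace, more than half of the mass of $\mu$ lies on points that see at least $h$ tiers $s$ with $s^p\le n$.
\end{definition}

Condition \eqref{eq:tier} says that a cluster cannot be of much use to many tiers above its own scale. A unit point mass shows that $H_n\ge1$, and counting scales gives $H_n\le1+\log n$.

\smallskip\noindent{\bf Menus.}
A \emph{menu system} assigns to each $x\in M$ a set $\R(x)\subseteq\Sc$ that contains $1$. Its \emph{length} is
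\[
 N_n=\max_x|\{r\in\R(x):r^p\le n\}| .
\]
A \emph{group} of scale $r$ is a set of diameter at most $24r$ all of whose points have $r$ in their menu. A \emph{menu cover} of a finite set is a partition of it into groups, and its size is the total size of the groups.

\section{Terraces and Menus}\label{sec:menus}

In this section we show that a space without high terraces has short menus.

\begin{theorem}\label{thm:structure}
Every metric space has a menu system such that
\begin{enumerate}
\item[(i)] every finite set of demands has a menu cover of size $O(\OPT)$, and
\item[(ii)] $N_n\le(H_n+1)^2+1$ for all $n$.
\end{enumerate}
For finite $M$, the system can be computed in polynomial time.
\end{theorem}

We first identify the places where a large cluster is substantially cheaper than the smaller clusters it replaces. We then offer each such radius to the nearby points, except for a set that is cheap to cover and whose menus are already the longest. Finally, we trace a long menu back to a terrace.

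\subsection{Hubs}

A \emph{hub} $v$ has a center $z_v$ and a scale $r_v$. We create hubs in rounds $r=1,b,b^2,\dots$. A hub is \emph{free} as long as it has no parent.

In round $1$, take a maximal set of points with pairwise distances greater than $10$ as the centers of the hubs of scale $1$. Attach every point of $M$ to one of these hubs within distance $10$.

In round $r>1$, call a point $z$ \emph{crowded} if the free hubs centered in $B(z,r)$ have total size at least $2r^p$. Take a maximal set of crowded points with pairwise distances greater than $10r$ as the centers of the hubs of scale $r$. Every older free hub whose center is within $11r$ of a new center receives one such new hub as its parent.

The \emph{ancestors} of a point $x$ are the hub to which it is attached, the parent of that hub, and so on. Let $\A(x)$ be the set of their scales. Summing a geometric series shows that $d(x,z_v)\le12r_v$ for every ancestor $v$ of $x$. Moreover,
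\begin{equation}\label{eq:free}
 \text{after round $r$, the free hubs of scale $<r$ centered in any $B(x,r)$ have total size $<2r^p$.}
\end{equation}
Indeed, if $x$ was crowded, then it is within $10r$ of a new center, and all these hubs have received parents.

\begin{lemma}\label{lem:blocks}
Let $r\in\Sc$. A finite set $X$ of diameter at most $r/2$ can be partitioned into blocks of total size at most $3r^p$, where a block of scale $s$ has diameter at most $24s$ and $s\in\A(y)$ for all its points $y$.
\end{lemma}
\begin{proof}
Fix $x\in X$. For $y\in X$, let $u(y)$ be its last ancestor of scale at most $r$. This hub is free after round $r$. The points with $r_{u(y)}=r$ form one block of scale $r$. Partition the others according to $u(y)$. Their hubs are centered within $r/2+12r/b\le r$ of $x$, so \eqref{eq:free} applies.
\qed\end{proof}

\begin{lemma}\label{lem:sigma}
Each hub $v$ has a measure $\sigma_v$ of mass $r_v^p$, supported in $B(z_v,2r_v)$, such that
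\[
 \sum_{v:\,r_v\ge r}\sigma_v(B(x,r))\le5b^pr^p\qquad\text{for all }x\in M,\ r\in\Sc .
\]
\end{lemma}
\begin{proof}
If $r_v=1$, let $\sigma_v$ be the unit mass at $z_v$. Otherwise, choose a finite set $C_v$ of hubs of total size at least $2r_v^p$ that are centered in $B(z_v,r_v)$ and were free at the start of round $r_v$. Let $\sigma_v$ be the multiple of $\sum_{u\in C_v}\sigma_u$ of mass $r_v^p$. The multiplier is at most $1/2$, and the claim on the support follows by induction. The sets $C_v$ are pairwise disjoint, because the members of $C_v$ cease to be free in round $r_v$, and the centers chosen in that round are more than $10r_v$ apart.

Put $m(v)=\sigma_v(B(x,r))$ and $t=br$. At each scale $s\ge r$, at most one hub has $m(v)>0$. For an arbitrary cutoff $R$, let $S=\sum_{t<r_v\le R}m(v)$. Then
\[
 2S\le\sum_{t<r_v\le R}\ \sum_{u\in C_v}m(u)\le S+t^p+2t^p .
\]
The three terms account for $r_u>t$, $r_u=t$ and $r_u<t$. For the last one, a contributing hub is free after round $t$ and is centered within $r+2r_u\le t$ of $x$, so \eqref{eq:free} applies. Hence $S\le3t^p$. The scales $r$ and $t$ add at most $2t^p$.
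\qed\end{proof}

The measures $\sigma_v$ supply the tiers of a terrace, so only a base remains to be found. Let $\eta=1/(100b^{3p})$. Given a sparse measure $\mu$, say that $y$ is \emph{anchored} at scale $r$ if some hub of scale $r$ is centered within $60r$ of $y$, and $\mu(B(y,60r))\ge\eta r^p$.

\begin{lemma}\label{lem:anchor}
Every sparse measure $\mu$ is the base of a terrace in which, for all $r\in\Sc$, each point anchored at scale $r$ sees tier $br$.
\end{lemma}
\begin{proof}
For each $y\in\supp\,\mu$ that has a hub of scale $r$ centered within $120r$, choose one and call it $v(y,r)$. Summing over these $y$, define
\[
 \nu'_{br}=\sum_y\mu(y)\,r^{-p}\,\sigma_{v(y,r)},
\]
and let $\nu'_1=0$. Thus $\nu'_{br}$ is obtained by moving part of $\mu$ a distance of at most $122r$.

The total coefficient of any $\sigma_v$ is at most $\mu(B(z_v,br_v))/r_v^p\le b^p$. So Lemma~\ref{lem:sigma} gives $\sum_{s>t}\nu'_s(B(x,t))\le5b^{2p}t^p$ for $t\in\Sc$. Also $\nu'_t(B(x,t))\le\mu(B(x,bt))\le b^pt^p$. Therefore the measures $\nu_s=\nu'_s/(6b^{2p})$ satisfy \eqref{eq:tier}.

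If $y$ is anchored at $r$, then all the mass of $B(y,60r)$ is moved, and it stays in $B(y,182r)$. Hence both $\mu(B(y,br))$ and $\nu_{br}(B(y,br))$ are at least $\eta r^p/(6b^{2p})\ge\delta(br)^p$.
\qed\end{proof}

\subsection{Construction of the Menus}

Let $\eps=1/(12b^p)$. Put $1$ in every menu, and process the scales $r>1$ in increasing order. Let $\ell_r(y)$ be the number of scales smaller than $r$ in $\R(y)$. For each $x$ with $r\in\A(x)$, fix a maximal sparse subset $Y(x,r)$ of
\[
 E(x,r)=\{y\in B(x,24r):\ell_r(y)\ge\ell_r(x)\},
\]
and put $r$ in $\R(x)$ if and only if $|Y(x,r)|\ge\eps r^p$.

For finite $M$, all maximal sets can be chosen greedily. The total size of the free hubs is at most $|M|$ after round $1$ and never increases, so only $O(\log|M|)$ scales matter. The construction therefore takes polynomial time.

\begin{lemma}\label{lem:cover}
A finite set of diameter at most $r/2$, with $r\in\Sc$, has a menu cover of size at most $6r^p$.
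\end{lemma}
\begin{proof}
We use induction on $r$. The case $r=1$ is trivial. Take the blocks of Lemma~\ref{lem:blocks}. In a block of scale $s$, the points with $s$ in their menu form a group. If any points remain, let $x$ be one of them with the least value of $\ell_s$. All the remaining points lie in $E(x,s)$, and $|Y(x,s)|<\eps s^p$. By Proposition~\ref{prop:sparse}, they are covered by sets of total size at most $s^p/6$, each of diameter at most half its scale.

Over all blocks, these sets have total size at most $r^p/2$. In particular their scales are below $r$. By induction, the whole cover has size at most $3r^p+6\cdot r^p/2$.
\qed\end{proof}

For an optimal cluster of radius $\rho$, apply the lemma with the least scale $r\ge4\rho$. Since $r^p\lesssim1+\rho^p$, this proves Theorem~\ref{thm:structure}(i).

\subsection{From a Long Menu to a High Terrace}

To prove Theorem~\ref{thm:structure}(ii), let $h=H_n+1$, and suppose for a contradiction that $N_n\ge h^2+2$. Call $(x,r)$ a \emph{$k$-pair} if $r\in\R(x)$, $r^p\le n$ and $\ell_r(x)\ge k$. By assumption, an $(h^2+1)$-pair exists. Let $A=49b^{2p}$.

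\begin{lemma}\label{lem:children}
Every $k$-pair $(x,r)$ with $k>h$ has a finite family $\F$ of $(k-h)$-pairs $(y,s)$, with $s<r$ and $y\in B(x,24r)$, such that:
\begin{enumerate}
\item[(a)] $d(y,y')>60\max\{s,s'\}$ for distinct members $(y,s)$ and $(y',s')$;
\item[(b)] for all $z\in M$ and $t\in\Sc$, the members with $s<t$ and $y\in B(z,t)$ have total size at most $At^p$;
\item[(c)] the total size of $\F$ is at least $r^p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y=Y(x,r)$, so $|Y|\ge\eps r^p$. For $y\in Y$, each of the $h$ largest scales $s<r$ in $\R(y)$ gives a $(k-h)$-pair $(y,s)$. Call this pair \emph{light} if $|Y\cap B(y,60s)|<\eps s^p/4$.

If the pair is not light, then $y$ is anchored at $s$ for the counting measure of $Y$, because $s\in\A(y)$ and $\eps/4\ge\eta$. If more than half of the points of $Y$ had no light pair, Lemma~\ref{lem:anchor} would give $H_n\ge h$. So at least half of them have a light pair, and we choose one for each.

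Selecting greedily by decreasing scale gives a subfamily $\G$ that satisfies (a) and whose balls $B(y,60s)$ cover at least half of $Y$. Let $\F$ be a maximal subfamily of $\G$ that satisfies (b), and let $W$ be its total size. By lightness, the balls $B(y,60s)$ of $\F$ contain at most $\eps W/4$ points of $Y$.

For $(y,s)\in\G\setminus\F$, maximality gives a ball $B(z,t)\ni y$, with $t>s$, such that the members of $\F$ located in it have total size more than $(A-1)t^p$. A Vitali subfamily of these balls has $\sum t^p\le W/(A-1)$. After multiplying their radii by $b$, the chosen balls contain $B(y,60s)$ for all $(y,s)\in\G\setminus\F$. As $Y$ is sparse,
\[
 \frac{\eps r^p}2\le\frac{|Y|}2\le\frac{\eps W}4+\frac{b^pW}{A-1}\le\frac{\eps W}2 .
\]
This proves (c).
\qed\end{proof}

Starting from an $(h^2+1)$-pair, we apply the lemma repeatedly to build a tree of depth $h$ whose leaves are $1$-pairs. We give each node $(x,r)$ a mass in $[r^p/2,r^p]$, beginning with mass equal to size at the root. A node of mass $m$ keeps as its children a minimal subfamily of $\F$ of total size at least $m$. That total is at most $m+r^p/b\le2m$, so dividing $m$ in proportion to size maintains the invariant. A leaf $(x,r)$ spreads its mass uniformly on $Y(x,r)$, which puts at most $1/\eps$ on each point. Let $\mu'$ be the resulting measure.

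The mass below a node $(x,r)$ lies in $B(x,25r)$. By (a), the masses below two siblings of scales $s$ and $s'$ are more than $10\max\{s,s'\}$ apart.

We claim that the mass below any node gives at most $Ab^pt^p$ to a ball $B(z,t)$ with $t\in\Sc$. For a leaf this follows from sparseness and $1/\eps\le Ab^p$. For an internal node, suppose first that the ball meets the mass of a child of scale at least $t$. Then it meets the mass of no other child, and induction applies. Otherwise, every child whose mass it meets has scale below $t$ and is located in $B(z,bt)$, and (b) gives the claim.

Thus $\mu=\mu'/(Ab^p)$ is sparse. Let $y\in\supp\,\mu$, and let $(x,r)$ be one of the $h$ non-root nodes above $y$. Since $r\in\A(x)$, a hub of scale $r$ is centered within $37r$ of $y$. Also $\mu(B(y,50r))\ge r^p/(2Ab^p)\ge\eta r^p$. So every point of the support is anchored at $h$ scales $r$, all with $(br)^p\le n$. Lemma~\ref{lem:anchor} gives $H_n\ge h$. This contradiction completes the proof of Theorem~\ref{thm:structure}.

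\section{Lower Bounds on the Competitive Ratio}\label{sec:lower}

Fix a terrace that attains $h=H_n$. Since competitive ratios are at least $1$, we may assume throughout this section that $h$ exceeds a suitable constant. Both lower bounds use a tree extracted from the terrace.

\smallskip\noindent{\bf Cells.}
Start with the partition of $\supp\,\mu$ into singletons, and coarsen it at the scales $s$ with $s^p\le n$, in increasing order. Before scale $s$, all parts will have diameter at most $10s/b$.

Let $E_s$ be the set of points of $\supp\,\mu$ that see tier $s$. Let $Z_s$ be a maximal subset of $E_s$ with pairwise distances greater than $4s$. A part that meets $B(z,s)$, for $z\in Z_s$, is assigned to $z$, and this $z$ is unique. Any other part that meets $E_s$ is assigned to some $z\in Z_s$ within distance $4s$ of it. The parts assigned to $z$ are merged into a \emph{cell} $Q$ with center $z_Q=z$ and scale $s_Q=s$. Then
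\begin{equation}\label{eq:cell}
 z_Q\in Q\subseteq B(z_Q,5s_Q)\qquad\text{and}\qquad\delta s_Q^p\le\mu(Q)\le b^ps_Q^p .
\end{equation}
Cells of different scales are regarded as distinct. They form a forest, in which the parent of a cell is the next cell that contains it. A point of $\supp\,\mu$ that sees $h$ of the tiers lies in at least $h$ cells.

Let $\pi_Q$ be the restriction of $\nu_{s_Q}$ to $B(z_Q,s_Q)$, normalized to a probability measure. These measures have three properties. In the first two, $x\in M$ and $t\in\Sc$.
\begin{enumerate}
\item[(C1)] $\sum_{Q:\,s_Q\ge t}\mu(Q)\,\pi_Q(B(x,t))\le b^p\delta^{-1}t^p$. This follows from \eqref{eq:tier} and \eqref{eq:cell}, as the balls $B(z,s)$ with $z\in Z_s$ are disjoint.
\item[(C2)] If $s_Q<t$ and $\pi_Q(B(x,t))>0$, then $Q$ and all its ancestors of scale below $t$ lie in $B(x,2t)$. This ball has $\mu$-measure at most $b^pt^p$.
\item[(C3)] For any family $\mathcal Q$ of cells, the supports of the $\pi_Q$ with $Q\in\mathcal Q$ can be covered at cost $O(\mu(\bigcup\mathcal Q))$. Indeed, open $B(z_Q,6s_Q)$ for each maximal member $Q$.
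\end{enumerate}

By averaging, some cell $Q_*$ at depth $\lfloor h/2\rfloor$ has more than half of its measure on points that lie in at least $h$ cells. We keep only the subtree of $Q_*$, and number its levels downwards from $0$. Then
\begin{equation}\label{eq:root}
 s_{Q_*}^p\le n\,b^{-\lfloor h/2\rfloor},\qquad\text{and each level $i<h/2$ has total measure more than $\mu(Q_*)/2$.}
\end{equation}

\subsection{A Lower Bound for Randomized Algorithms}

\begin{theorem}\label{thm:randLB}
In every metric space, $\Rand_n(M)=\Omega(\log2H_n)$.
\end{theorem}

We generate weighted demands by a recursive procedure $\Visit(Q,j)$. The weights serve only in the analysis. Let $Q$ be at level $i$.
\begin{itemize}
\item If $j=0$, \emph{fire} $Q$: present $\lceil\mu(Q)\rceil$ independent samples from $\pi_Q$, each of weight $\mu(Q)/\lceil\mu(Q)\rceil\in[\delta,1]$.
\item If $j>0$, go through the descendants $Q'$ of $Q$ at level $i+2^{j-1}$, one at a time. For each, make the \emph{side call} $\Visit(Q',j-1)$ with probability $1/2$. Afterwards make the \emph{final call} $\Visit(Q,j-1)$ with probability $1/2$.
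\end{itemize}
Random choices are independent and are made only when needed. The \emph{range} of $\Visit(Q,j)$ consists of the cells of the subtree of $Q$ at levels $i,\dots,i+2^j-1$. By induction, the call fires only cells in its range, and fires each of them at most once, with probability exactly $2^{-j}$.

We run $\Visit(Q_*,m)$ with $m=\lfloor\log(h/2)\rfloor$. By \eqref{eq:root}, the expected total weight lies between $\mu(Q_*)/2$ and $\mu(Q_*)$. The next two lemmas show that this weight is cheap to cover in hindsight, but not online.

\begin{lemma}\label{lem:opt}
$\E[\OPT]\lesssim\mu(Q_*)/m$.
\end{lemma}
\begin{proof}
Let $q_0=1$ and $q_j=1-(1-q_{j-1}/2)^2$. A call with parameter $j$ fires a cell containing a given point with probability at most $q_j$, since only one side call and the final call can do so. We have $1/q_j\ge1/q_{j-1}+1/4$, so $q_m\le4/(m+4)$. The union of the fired cells thus has expected measure at most $4\mu(Q_*)/(m+4)$, and (C3) applies.
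\qed\end{proof}

\begin{lemma}\label{lem:future}
Condition on all random choices up to and including the arrival of some demand. For every $x\in M$ and $t\in\Sc$, the current and future demands in $B(x,t)$ have expected total weight $O(t^p)$.
\end{lemma}
\begin{proof}
The current demand has weight at most $1$. Future demands from cells of scale at least $t$ contribute $O(t^p)$, by (C1). Call a cell \emph{near} if $s_Q<t$ and $\pi_Q(B(x,t))>0$. If the cell being fired is near, it contributes at most $t^p$, by \eqref{eq:cell}.

All other contributions come from \emph{pending} calls, that is, subcalls of running calls whose coin has not yet been tossed. For a pending call with parameter $j$, let $U$ be the union of the near cells in its range. Its range has $2^j$ levels, and each cell is fired with probability at most $2^{-j}$. So it contributes at most $\mu(U)$. By (C2), $U\subseteq B(x,2t)$.

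Let the running calls be $\Visit(Q_j,j)$, for $j=m,\dots,0$. Only those that are executing a side call have pending calls. The cells of the pending side calls of $\Visit(Q_j,j)$ are disjoint from each other and from $Q_{j-1}$. Hence the cells of all pending side calls are pairwise disjoint, and these calls contribute at most $\mu(B(x,2t))$ in total.

The cells of the pending final calls have distinct scales. Those of scale below $t$ have total measure at most $2t^p$, by \eqref{eq:cell}. For those of scale at least $t$, we claim that the sets $U$ are disjoint. Suppose that the sets for $Q_j$ and $Q_{j'}$, with $j>j'$, share a point $y$. The range of the final call on $Q_j$ lies above the level of $Q_{j-1}$. So $y$ belongs to a near cell above the level of $Q_{j'}$. Since $y\in Q_{j'}$, this near cell is an ancestor of $Q_{j'}$, which contradicts $s_{Q_{j'}}\ge t$. Thus these calls also contribute at most $\mu(B(x,2t))\le b^pt^p$.
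\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:randLB}]
Truncate the sequence after $n$ demands. By Markov's inequality, there is an $(n+1)$-st demand with probability at most $\mu(Q_*)/(\delta n)$. All demands lie in $B(z_{Q_*},bs_{Q_*})$. By Lemma~\ref{lem:future} and \eqref{eq:root}, the expected weight lost is $O(\mu(Q_*)s_{Q_*}^p/n)$, which is at most $\mu(Q_*)/4$ for large $h$.

Consider any deterministic algorithm. Each demand lies in a cluster that was opened no later than its arrival. By Lemma~\ref{lem:future}, the expected weight that a cluster covers from its opening onwards is at most a constant times its cost. Hence $\E[\ALG]\gtrsim\mu(Q_*)$. Lemma~\ref{lem:opt} and averaging over the coins of a randomized algorithm give a ratio of $\Omega(m)$.
\qed\end{proof}

\subsection{A Quadratically Stronger Bound for Deterministic Algorithms}

\begin{theorem}\label{thm:detLB}
In every metric space, $\Det_n(M)=\Omega(\log^22H_n)$.
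\end{theorem}

Now let $m=\lfloor(\log h)/20\rfloor$, $h_0=1$ and $h_j=96h_{j-1}+1$, so that $h_m\le97^m\le h^{1/3}$. Keep only the levels whose number is a multiple of some $g=O(\log m)$. By \eqref{eq:cell}, we can choose $g$ so that every cell has at most $1/(m+16)$ times the measure of its new parent. For large $h$, each of the first $h_m$ remaining levels has measure more than $\mu(Q_*)/2$.

We consider a game on this tree. A cell is \emph{covered} if it or one of its ancestors has been bought. The adversary repeatedly \emph{requests} an uncovered cell, and the player answers by buying that cell or one of its ancestors. The price of a cell is its measure. Put $\beta=1/128$ and $\rho_j=\beta(j+16)^2/64$.

\begin{lemma}\label{lem:game}
Let $j\le m$, and let $T$ be a subtree of uncovered cells with root $Q$ and at most $h_j$ levels. Let $\Delta$ be the measure of its $h_j$-th level, which may be empty. The adversary can play, requesting only cells of $T$, so that
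\[
 a\ \ge\ \rho_j\,o+\beta\max\{0,\,2\Delta-\mu(Q)\}.
\]
Here $o$ is the measure of the union of the requests of this play, and $a$ is the sum of the prices paid during it, each capped at $\mu(Q)$.
\end{lemma}
\begin{proof}
We call the last term the \emph{bonus}. If $2\Delta\le\mu(Q)$, the adversary does nothing. If $j=0$, it requests $Q$, and then $a=o=\Delta=\mu(Q)$ and $\rho_0+\beta\le1$. So let $j>0$ and $\Delta>\mu(Q)/2$, and put $\theta=16/(j+16)$.

Divide the levels below $Q$ into $96$ \emph{layers} of $h_{j-1}$ levels each, $48$ upper and $48$ lower. The cells of $T$ at the bottom level of the upper layers are the \emph{middle} cells. To \emph{sweep} a subforest, process its layers from the bottom up. In each layer, for each top cell that is still uncovered, run the strategy for $j-1$ on its subtree of uncovered cells within that layer and subforest. We call such a run a \emph{subplay}.

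The strategy has two phases. The purpose of the first is to make the requests of the second overlap earlier ones.
\begin{enumerate}
\item For each middle cell $V$ in turn, sweep the lower layers below $V$. If after some subplay the requests inside $V$ have a union of measure at least $\theta\mu(V)$, declare $V$ \emph{filled} and move on to the next middle cell.
\item Delete from the upper layers every cell in which the filled cells make up less than $1/8$ of the measure, together with its descendants. Sweep what remains of the upper layers.
\end{enumerate}

Let $o_1$ and $o_2$ be the measures of the unions of the requests in the two phases. A subplay below $V$ adds measure at most $\theta\mu(V)$, so $o_1\le2\theta\mu(Q)$. At least a $\theta/8$ fraction of each cell requested in the second phase lies in requests of the first. Hence $o\le o_1+(1-\theta/8)o_2$. Since $(1-\theta/8)\rho_j\le\rho_{j-1}$ and $2\theta(\rho_j-\rho_{j-1})\le\beta$, we get
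\begin{equation}\label{eq:overlap}
 \rho_j\,o\le\rho_{j-1}(o_1+o_2)+\beta\mu(Q).
\end{equation}

An \emph{overshoot} is a purchase strictly above the root of the current subplay. It counts at least twice as much in $a$ as it does in that subplay. Let $e$ be the total capped price of the overshoots, and let $G$ be the sum of the bonuses of all subplays. By induction,
\[
 a\ge\rho_{j-1}(o_1+o_2)+G+e/2 .
\]
By \eqref{eq:overlap} and $\Delta\le\mu(Q)$, it suffices to prove $G+e/2\ge2\beta\mu(Q)$. This is clear if $e\ge\mu(Q)/32$, so assume otherwise. Then the union of the overshoots has measure at most $e$.

We claim that the strategy completely sweeps a forest of $48$ layers whose bottom level has measure at least $\mu(Q)/8$. If the $h_j$-th level has measure at least $\mu(Q)/4$ below the unfilled middle cells, take the forest below those cells. Otherwise the filled cells have measure more than $\mu(Q)/4$. The deletion removes at most $\mu(Q)/8$ of this measure, so the forest of the second phase qualifies.

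Let $\Delta_1\le\dots\le\Delta_{48}$ be the measures of the bottom levels of the layers of this forest, from the lowest layer up, and let $\Delta_{49}=\mu(Q)$. The roots of its subplays in layer $i$ have total measure at most $\Delta_{i+1}$. Their bottom levels have total measure at least $\Delta_i-e$, because only an overshoot can cover a cell intended for a later subplay. Therefore
\[
 G\ge\beta\sum_{i=1}^{48}\big(2(\Delta_i-e)-\Delta_{i+1}\big)\ge\beta\big(48(\Delta_1-2e)-\mu(Q)\big)\ge2\beta\mu(Q),
\]
as required.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:detLB}]
Take a deterministic clustering algorithm. At a constant-factor loss, its radii are scales. We turn it into a player. When $Q$ is requested, present uncovered points of $\supp\,\pi_Q$ until none is left. If some open cluster of radius $t>s_Q$ meets $\supp\,\pi_Q$, buy the highest cell of scale below $t$ on the path from $Q$ to $Q_*$. Otherwise buy $Q$.

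The purchases of the first kind made through one cluster $B(x,t)$ are disjoint, so they cost $O(t^p)$ by (C2). For a purchase of the second kind, clusters of radius at most $s_Q$ cover $\supp\,\pi_Q$. Summing (C1) over all clusters bounds these purchases by $O(\ALG)$.

Apply Lemma~\ref{lem:game} with $j=m$ to the first $h_m$ levels. The bonus is positive, so the demand sequence is nonempty. By (C3), $\ALG\gtrsim a\ge\rho_mo\gtrsim m^2\,\OPT$. If the sequence has more than $n$ demands, stop after $n$ of them. All were uncovered on arrival, so $\ALG\ge n$, while $\OPT\lesssim nb^{-\lfloor h/2\rfloor}$ by \eqref{eq:root}. The ratio is again $\Omega(m^2)$.
\qed\end{proof}

\section{A Deterministic Online Algorithm}\label{sec:det}

The algorithms of this section and the next work with any menu system. We consider at most $n$ demands, and let $C$ be the least size of a menu cover of them. In an optimal menu cover every group has size at most $n$, since a larger group could be replaced by singletons of scale $1$.

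\smallskip\noindent{\bf The Algorithm.}
Call a demand \emph{new} if it is uncovered on arrival. When a new demand $x$ arrives, consider each $r\in\R(x)$. The \emph{sponsors} of $(x,r)$ are the new demands $x'$ so far, including $x$, with $r\in\R(x')$ and $d(x,x')\le24r$. If there are at least $r^p$ sponsors, open $B(x,48r)$. This always happens for $r=1$, so $x$ is covered.

\smallskip\noindent{\bf Competitive Analysis.}

\begin{theorem}\label{thm:detUB}
The algorithm has cost $O(N_nC)$. Hence $\Det_n(M)=O(\min\{H_n^2,\log2n\})$.
\end{theorem}
\begin{proof}
A group of scale $r$ contains at most $\lceil r^p\rceil$ new demands, because the $\lceil r^p\rceil$-th one opens a cluster that contains the group. So there are at most $2C$ new demands.

Two clusters opened for the same $r$ have centers more than $48r$ apart, since the later center was uncovered. They therefore have no common sponsor. Charge each cluster equally to its sponsors. Each charge is $O(1)$, and a demand is charged at most once for each scale $r$ of its menu with $r^p\le n$. The second claim follows from Theorem~\ref{thm:structure} and $N_n\le1+\log n$.
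\qed\end{proof}

\section{An Asymptotically Optimal Randomized Algorithm}\label{sec:rand}

We now prove the main result.

\begin{theorem}\label{thm:main}
For every metric space $M$ and every $n$, $\Rand_n(M)=\Theta(\log2H_n)$. The upper bound is attained by an algorithm that does not know $n$. For finite $M$, this algorithm runs in polynomial time, and $\Rand_n(M)$ can be approximated within a constant factor in polynomial time.
\end{theorem}

The algorithm deterministically produces weighted balls, so that each demand, on arrival, lies in balls of total weight at least $1$. It rounds these weights online.

\smallskip\noindent{\bf The Fractional Algorithm.}
When the $t$-th demand $x_t$ arrives, let $\R_t=\{r\in\R(x_t):r^p\le t\}$. We choose a weight $y_{t,r}$ for each ball $B(x_t,24r)$, which is zero unless stated otherwise. For $r\in\R_t$, put
\[
 F_{t,r}=\sum_{i<t:\ d(x_i,x_t)\le24r}y_{i,r}.
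\]
If $\sum_{r\in\R_t}F_{t,r}\ge1$, do nothing. Otherwise call $x_t$ \emph{active}, set $y_{t,r}=(F_{t,r}+1/|\R_t|)/r^p$ for all $r\in\R_t$, and then add $1$ to $y_{t,1}$.

\begin{lemma}\label{lem:frac}
$\sum_{t,r}y_{t,r}\,r^p\le3\,(2+\log(N_n+1))\,C$.
\end{lemma}
\begin{proof}
Each active demand adds at most $3$ to the sum. Fix a group of scale $r$. Fewer than $r^p$ of its demands have $t<r^p$. Let $S$ be the current sum of $y_{i,r}$ over the demands $x_i$ of the group. When an active demand of the group arrives at a time $t\ge r^p$, we have $S\le F_{t,r}<1$, and $S+1/N_n$ is then multiplied by at least $1+r^{-p}\ge2^{1/r^p}$. This can happen at most $1+r^p\log(N_n+1)$ times. Summing over the groups proves the lemma.
\qed\end{proof}

\noindent{\bf The Rounding Procedure.}
For a ball $D$ of weight $y_D>0$, let $3D$ be the ball with the same center and three times the radius. For each $j\ge1$, the ball $D$ has an independent \emph{$j$-coin}, which succeeds with probability $\min\{1,2^jy_D\}$.

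When a demand $x$ arrives, list the balls of positive weight that contain it, by non-increasing radius. Lay them out as consecutive half-open intervals starting at $0$, with lengths equal to their weights. Let $S_j(x)$ consist of the balls whose intervals meet $[1-2^{1-j},\,1-2^{-j})$. These balls have total weight at least $2^{-j}$.

The demand now goes through stages $j=1,2,\dots$. In stage $j$:
\begin{enumerate}
\item For each $D\in S_j(x)$ whose $j$-coin succeeds, open $3D$ with label $j$, unless this has been done before.
\item If $x$ lies in an open cluster with label $j$, stop. Otherwise go to stage $j+1$.
\end{enumerate}
All positive weights are at least $1/(nN_n)$, so every demand is covered within $O(\log2n)$ stages.

\begin{lemma}\label{lem:round}
For each ball $D$, the expected number of times that $3D$ is opened is at most $8y_D$.
\end{lemma}
\begin{proof}
The sets $S_j(x)$ are deterministic. By induction, the set of demands that reach stage $j$ depends only on the coins of stages below $j$. Let $\mathcal E_j$ be the event that some demand $x$ with $D\in\bigcup_{i\ge j}S_i(x)$ reaches stage $j$. We claim that $\Pr[\mathcal E_{j+1}]\le\Pr[\mathcal E_j]/\mathrm e$.

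Condition on the coins of stages below $j$. Let $x$ be the first demand that reaches stage $j$ and has $D\in\bigcup_{i>j}S_i(x)$. If there is none, $\mathcal E_{j+1}$ fails. If there is one, $\mathcal E_j$ holds. With probability at least $1-1/\mathrm e$, the $j$-coin of some $D'\in S_j(x)$ succeeds. Both $D$ and $D'$ contain $x$, and the radius of $D'$ is at least that of $D$, so $D\subseteq3D'$. Then neither $x$ nor any later demand in $D$ reaches stage $j+1$, and $\mathcal E_{j+1}$ fails. This proves the claim.

Opening $3D$ with label $j$ requires both $\mathcal E_j$ and the success of the $j$-coin of $D$, and these events are independent. The expectation is therefore at most $\sum_{j\ge1}\mathrm e^{1-j}\,2^jy_D<8y_D$.
\qed\end{proof}

The lemma makes no use of menus. It rounds any online fractional cover by balls, if each increment is treated as a separate weighted ball.

\begin{proof}[of Theorem~\ref{thm:main}]
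Use the menus of Theorem~\ref{thm:structure}. By Lemmas~\ref{lem:frac} and~\ref{lem:round}, the expected cost is $O(\log2N_n)\,\OPT$. Together with Theorem~\ref{thm:randLB}, this gives
\[
 \log2H_n\ \lesssim\ \Rand_n(M)\ \lesssim\ \log2N_n\ \lesssim\ \log2H_n .
\]
So $\log2N_n$ is a constant-factor estimate of $\Rand_n(M)$, and for finite $M$ it is computed in polynomial time.
\qed\end{proof}

Theorems~\ref{thm:detLB}, \ref{thm:detUB} and~\ref{thm:main} have the following consequence.

\begin{corollary}\label{cor:relation}
In every metric space, $\Rand_n(M)=O(\log\log4n)$ and
\[
 \Omega\big(\Rand_n(M)^2\big)\le\Det_n(M)\le2^{O(\Rand_n(M))}.
\]
Moreover, $M$ has a constant-competitive deterministic algorithm if and only if it has a constant-competitive randomized one, and this holds if and only if $\sup_nH_n<\infty$.
\end{corollary}

\section{From the Line to the Plane}\label{sec:doubling}

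In this section $M$ is \emph{doubling}: every ball is covered by a bounded number of balls of half its radius. Hidden constants may also depend on this number. Define
\[
 \Lambda_n=\sup\big\{|Y|/r^p:\ 1\le r^p\le n,\ x\in M,\ Y\subseteq B(x,r)\text{ has pairwise distances}>1\big\}.
\]

\begin{theorem}\label{thm:doubling}
In a doubling space, $\log2\Lambda_n\lesssim\Det_n(M)\lesssim\log^22\Lambda_n$.
\end{theorem}
\begin{proof}
\emph{Cubes.} For each scale $r$, take a maximal set of points with pairwise distances greater than $r$ as the nodes of scale $r$. Attach each point of $M$ to a nearest node of scale $1$, and each node of scale $r$ to a nearest node of scale $br$. The points below a node $z$ of scale $r$, if there are any, form a \emph{cube} of scale $r$, contained in $B(z,2r)$. We write $c(\cdot)$ for size. By doubling, a cube has $O(1)$ children, and a ball of radius $r$ meets $O(1)$ cubes of scale $r$. So, at a constant-factor loss online and offline, we may assume that clusters are cubes $W$ of cost $c(W)$. We may also assume that an algorithm buys only one cube per uncovered demand, and that this cube contains the demand.

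\emph{Pieces.} Each cube of scale $1$ is a \emph{piece} of rank $0$, and is its own \emph{home}. Process the other cubes bottom-up. A cube $V$ inherits a partition into pieces from its children. If the pieces of some rank $k$ in it have total size at least $4c(V)$, take the largest such $k$. Merge all the pieces of rank at most $k$ into a new piece $P$ of rank $k+1$, with home $V$ and size $c(P)=c(V)$. The merged pieces of rank exactly $k$ are the \emph{members} of $P$.

After $V$ is processed, its pieces of each rank have total size at most $5c(V)$. Before, they have total size at most $\gamma c(V)$, for a constant $\gamma\ge1$. Once a piece of rank $k$ is created, all points of its home belong to pieces of rank at least $k$. Hence:
\begin{equation}\label{eq:home}
 \text{a piece is disjoint from the home of any other piece of equal rank and no larger size.}
\end{equation}

By induction, a piece $P$ of rank $k$ contains between $4^kc(P)$ and $(2\gamma)^kc(P)$ cubes of scale $1$. Let $K$ be the largest rank of a piece of size at most $n$. Every cube $V$ of size at most $n$ then contains $O((2\gamma)^Kc(V))$ cubes of scale $1$. By doubling, $4^K\lesssim\Lambda_n\lesssim(2\gamma)^K$, so $K+1=\Theta(\log2\Lambda_n)$.

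\emph{Upper bound.} Let $\R(x)$ consist of the scales of the homes of all pieces that contain $x$. Then $N_n\le K+1$, and every piece is a group. A cube $V$ of an optimal solution has size at most $n$, so it is partitioned into pieces of total size at most $5(K+1)c(V)$. Theorem~\ref{thm:detUB} gives a ratio of $O((K+1)^2)$.

\emph{Lower bound.} To \emph{play} a piece of rank $0$, present one of its points. To play any other piece, go through its members $Q$ by non-decreasing size. Play $Q$ if the cubes bought so far that meet $Q$ have total size at most $c(Q)/5$, and skip it otherwise. Every demand presented is uncovered.

If a member $Q$ of a played piece $P$ is skipped, let $P$ charge $\min\{c(Q),5c(W)\}$ to each cube $W$ that meets $Q$ and has been bought by then. These charges add up to at least $c(Q)$.

Suppose that $W$ is strictly below the home of $P$. The members of $P$ with homes at or below $W$ have total size at most $5c(W)$. By \eqref{eq:home}, at most one further member meets $W$. So $P$ charges $W$ at most $10c(W)$. In every case, $P$ charges $W$ at most $\gamma c(P)$.

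The cubes that meet $P$ and were bought before its play have total size at most $c(P)/5$. So $P$ charges them at most $2c(P)$. Now let $W$ be bought while a member $P'$ of $P$ is being played. If $c(W)\le c(P')$, then $W$ lies in the home of $P'$, and by \eqref{eq:home} it meets no later member of $P$. Thus, among the nested pieces in play when $W$ is bought, only those smaller than $W$ and one more can charge $W$. Their sizes grow geometrically, so these charges total $O(c(W))$.

Let $a_i$ be the total size of the played pieces of rank $i$. The members of a piece $P$ have total size at least $4c(P)$. Summing over the played pieces of positive rank gives
\[
 4\sum_{i\ge1}a_i\le\sum_{i\ge0}a_i+2\sum_{i\ge1}a_i+O(\ALG).
\]
Since $a_0\le\ALG$, we get $\sum_ia_i\lesssim\ALG$. If the initial piece has rank $k$, then $\OPT\le a_i$ for each $i\le k$, and the ratio is $\Omega(k+1)$.

By descending through members, choose an initial piece of rank $\lceil K/2\rceil$ and size at most $nb^{-\lfloor K/2\rfloor}$. If its play has more than $n$ demands, the first $n$ of them already give a ratio of at least $b^{\lfloor K/2\rfloor}$.
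\qed\end{proof}

By Theorem~\ref{thm:doubling} and Corollary~\ref{cor:relation}, a doubling space has a bounded ratio exactly when its balls of radius $r\ge1$ are covered by $O(r^p)$ unit balls.

Let $\Gamma(\rho)$ be the least integer such that, for all $r>0$, every ball of radius $\rho r$ is covered by $\Gamma(\rho)$ balls of radius $r$. The \emph{Assouad dimension} $\dim M$ is the infimum of the exponents $s$ with $\Gamma(\rho)=O(\rho^s)$ for $\rho\ge1$. In the next statement the constants depend on $M$ and $p$.

\begin{corollary}\label{cor:dimension}
Let $M$ be doubling. If $\dim M<p$, then both ratios are $O(1)$, uniformly in the opening cost $f$. If $\dim M>p$, then the worst ratios over $f$ are $\Theta(\log n)$ for deterministic and $\Theta(\log\log n)$ for randomized algorithms. In $\reals^d$, for every $f$, the first conclusion holds if $d\le p$ and the second if $d>p$.
\end{corollary}
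\begin{proof}
If $\dim M<p$, or if $M=\reals^d$ with $d\le p$, then $\Gamma(\rho)=O(\rho^p)$, so $\Lambda_n=O(1)$ under every rescaling.

Suppose that $\dim M>p$. The function $\Gamma$ is submultiplicative, so $\Gamma(\rho)\ge\rho^{\dim M}$. Choose $r$ and a ball of radius $n^{1/p}r$ that needs $\Gamma(n^{1/p})$ balls of radius $r$, and let $f=r^p$. After rescaling, $\Lambda_n\ge n^{\dim M/p-1}$. Theorems~\ref{thm:detUB} and~\ref{thm:doubling} and Corollary~\ref{cor:relation} give the claim. In $\reals^d$, all values of $f$ are equivalent.
\qed\end{proof}

For $p=1$, the plane thus attains the exponential gap of Corollary~\ref{cor:relation} and the lower bound of Theorem~\ref{thm:doubling}. The next space attains the opposite bound in both.

\begin{corollary}\label{cor:lines}
Let $p=1$ and $M=\reals\times\{1,2,4,8,\dots\}$, with the Euclidean metric. Then $\Rand_n(M)=\Theta(\log\log n)$ and $\Det_n(M)=\Theta((\log\log n)^2)$.
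\end{corollary}
\begin{proof}
A ball of radius $r\ge1$ meets $O(\log2r)$ of the lines, so $\Lambda_n=O(\log n)$. Theorem~\ref{thm:doubling} and Corollary~\ref{cor:relation} give the upper bounds.

Let $\mu$ put mass $1/3$ on each point $(i,1)$, for $i=1,\dots,n$. For each scale $s>1$, let $y_s$ be the power of two in $(s/4,s/2]$, and let $\nu_s$ put mass $1/3$ on each point $(i,y_s)$, for $i=1,\dots,n$. Set $\nu_1=0$. A ball of radius $r\in\Sc$ meets at most one tier $s\ge r$, and it has mass at most $(2r+1)/3\le r$ on any line. So this is a terrace. Every point of the base sees every tier with $1<s\le n$. Hence $H_n=\Omega(\log n)$, and Theorems~\ref{thm:randLB} and~\ref{thm:detLB} apply.
\qed\end{proof}

\section{Conclusions and Open Problems}

Terraces are the only obstruction to Online Sum-Radii Clustering. Their height determines the randomized competitive ratio of every metric space within a constant factor, and it decides whether the deterministic ratio is bounded.

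We have not determined the deterministic ratio of each space within a constant factor. Terrace height cannot do this, since the plane and the space of Corollary~\ref{cor:lines} both have $H_n=\Theta(\log n)$. In doubling spaces, Theorem~\ref{thm:doubling} leaves a quadratic gap, and both ends of it are attained. Finding the right parameter is the main problem that remains. A second question concerns the use of the metric. Our menus are computed from $M$ in advance. The $O(\log\log n)$ bound does not need this, since one may put all scales in every menu. It would be interesting to know the best guarantee, space by space, for a single algorithm that sees only the distances between the demands.

\end{document}
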